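# A Short Proof that Lie Algebra Convolutions Approximate Group Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dehmamy et al. (2021) says that group convolution (G-conv) can be approximated by stacking Lie algebra convolution (L-conv) layers. Their argument cuts the kernel into small pieces and transports each piece across the group. We give a short proof that does neither. Stacked L-conv layers compute every polynomial in the generators, and the identity theorem shows that these polynomials approximate G-conv. The proof covers every connected Lie group and every compactly supported integrable kernel. It yields one sequence of networks that converges on all analytic inputs. With one narrow smoothing layer in front, the approximation holds in operator norm, with no regularity assumed of the input. The original statement names no class of inputs, and we show that it is false for unsmoothed $C^\infty$ inputs.

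## 1 Introduction

Group convolution is the standard linear layer of an equivariant network (Cohen & Welling, 2016; Kondor & Trivedi, 2018). Evaluating it requires an integral over the group. Dehmamy et al. (2021) introduced the L-conv layer, which needs only the infinitesimal generators. Their Theorem 1 asserts that such layers suffice to approximate G-conv.

Their proof has two stages. It first approximates the kernel by a sum of localized kernels. It then factors the center of each localized kernel into small steps and replaces each step by a first-order Taylor expansion. However, the remainder made in one layer is differentiated by all later layers, and this effect is not estimated. In general it cannot be: a stack of L-conv layers is a local operator, while G-conv is not. The theorem therefore needs either regular inputs or an initial smoothing. The original construction does start with a smoothing, by a kernel $\delta_\eta$ concentrated near the identity.

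We prove both versions from one observation. On a connected domain, an analytic map takes its values in the closed span of its Taylor coefficients at a single point. Its integrals therefore lie in that span too. This paper makes the following contributions:

- We prove the approximation theorem for unmodified L-conv layers and all analytic inputs (Theorem 1). The tools are Cauchy's estimates, the identity theorem and the Hahn–Banach theorem.
- We deduce the version with an initial $\delta_\eta$, uniformly over all inputs of bounded $L^2$ or $L^\infty$ norm, and extend it to nonlinear networks (Corollaries 1 and 2).
- On a discretized space, the same proof gives exact equality (Corollary 3).
- We show that "analytic" cannot be replaced by "smooth" in Theorem 1, and that the original construction already requires analyticity (Propositions 1 and 2).

We know of no proof of the theorem other than the original argument. Our main device is classical. Harish-Chandra (1953) combined analyticity with duality to show that the derivatives of an analytic vector span a subspace whose closure is invariant under the group. We prove the form we need directly. The use of Hahn–Banach for approximation by networks goes back to Cybenko (1989). Smoothing by an analytic kernel follows Nelson (1959), and Gaussian-type functions were used for linear groups by Ramacher (2003) and Lienau (2010). In the plane, Yarotsky (2018) built universal equivariant networks from Gaussian smoothing followed by derivatives. Jenner & Weiler (2022) compare differential and convolutional layers, and note that an infinite series of differential operators can be a convolution.

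## 2 Background

We fix the definitions of the two layers and recall two facts about analytic functions.

**Notations.** $G$ is a connected Lie group of dimension $r\ge1$, with identity $I$ and left Haar measure $dv$. Dehmamy et al. likewise work on the identity component. A feature map with $m$ channels is a function $f:G\to\mathbb R^m$. A feature map on a homogeneous space with origin $x_0$ is lifted to $g\mapsto f(gx_0)$. We write $f_g(v)=f(gv)$, and a repeated index $i$ is summed from $1$ to $r$.

**Group convolution.** For a kernel $\kappa:G\to\mathbb R^{m'\times m}$, G-conv is
$$[\kappa\star f](g)=\int_G\kappa(v)f(gv)\,dv. \tag{1}$$

**Lie algebra.** A basis $L_1,\dots,L_r$ of the Lie algebra acts on smooth functions by
$$\hat L_if(g)=\frac{d}{ds}f(g\exp[sL_i])\Big|_{s=0}.$$
For matrix groups this is $gL_i\cdot df/dg$. Differentiating along rays shows that the Taylor series of $t\mapsto f(g\exp[t^iL_i])$ at $0\in\mathbb R^r$ is
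$$\sum_{k\ge0}\frac{(t^i\hat L_i)^kf(g)}{k!}=\sum_\alpha t^\alpha D_\alpha f(g). \tag{2}$$
Here $\alpha$ is a multi-index, and (2) defines $D_\alpha$ as a polynomial in the noncommuting operators $\hat L_i$.

**L-conv layer.** An L-conv layer is a map
$$Q[f]=W^0\big[I+\bar\epsilon^{\,i}\hat L_i\big]f,\qquad W^0\in\mathbb R^{m'\times m},\quad \bar\epsilon^{\,i}\in\mathbb R^{m\times m}. \tag{3}$$
A *multilayer L-conv* is a finite composition of such layers, with any numbers of hidden channels.

**Equivariance.** Both $\hat L_i$ and G-conv commute with $f\mapsto f_g$. In particular, for every multilayer L-conv $Q$,
$$[\kappa\star f](g)-Q[f](g)=[\kappa\star f_g](I)-Q[f_g](I). \tag{4}$$

**Analytic functions.** Every Lie group is a real analytic manifold, with analytic multiplication and exponential map. For small $t$, the maps $t\mapsto g\exp[t^iL_i]$ are charts. We use two textbook facts (Krantz & Parks, 1992).

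- *Identity theorem.* An analytic function on a connected open set that vanishes near one point vanishes everywhere on that set.
- *Cauchy's estimates.* If $f$ is analytic and $K\subset G$ is compact, there is an $N$ with $|D_\alpha f(v)|\le N^{|\alpha|+1}$ for all $v\in K$ and all $\alpha$. These are the usual bounds on the Taylor coefficients of the analytic function $(v,t)\mapsto f(v\exp[t^iL_i])$.

## 3 Approximating G-conv by Multilayer L-conv

**Theorem 1 (G-conv as a limit of L-convs).** *Let $\kappa:G\to\mathbb R^{m'\times m}$ be integrable with compact support. There are multilayer L-convs $Q_1,Q_2,\dots$, depending only on $\kappa$, such that for every analytic $f:G\to\mathbb R^m$,*
$$Q_N[f]\to\kappa\star f\quad\text{uniformly on compact subsets of }G.$$

*Proof:* Since $G$ is connected, there is a connected open set $\Omega$ with compact closure that contains $I$ and the support of $\kappa$. Put
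$$\mathcal A_N=\big\{f:G\to\mathbb R\text{ analytic}\ :\ |D_\alpha f(v)|\le N^{|\alpha|+1}\text{ for all }v\in\Omega\text{ and all }\alpha\big\}.$$
Apply Lemma 2 below to each entry of $\kappa$, with $\zeta=1/(Nmm')$. By Lemma 1, the resulting matrix of polynomials is a multilayer L-conv $Q_N$. By (4),
$$\big\|[\kappa\star f](g)-Q_N[f](g)\big\|\le 1/N\quad\text{whenever all channels of }f_g\text{ lie in }\mathcal A_N. \tag{5}$$
Let $f$ be analytic and $K$ compact. Cauchy's estimates on $K\overline\Omega$ show that, for all large $N$, the condition in (5) holds for every $g\in K$. $\square$

**Lemma 1 (Polynomials in the generators).** *Every $m'\times m$ matrix of polynomials in $\hat L_1,\dots,\hat L_r$ is a multilayer L-conv.*

*Proof:* A layer with $\bar\epsilon^{\,i}=0$ is an arbitrary linear map of the channels. Use one to pad $f$ to $(f,0,\dots,0)$, with blocks numbered $0,\dots,r$. In the next layer take $W^0=I$, and let $\bar\epsilon^{\,i}$ send block $0$ to block $i$. The output is $(f,\hat L_1f,\dots,\hat L_rf)$. Doing this $k$ times lists every product of at most $k$ generators applied to $f$. A last linear layer forms the required combinations. $\square$

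The $\bar\epsilon^{\,i}$ can be made as small as desired: multiply them by $s>0$, and let $W^0$ divide blocks $1,\dots,r$ by $s$.

**Lemma 2 (Integrals from derivatives).** *Let $\kappa$ be an integrable scalar kernel with compact support in $\Omega$. For every $N$ and $\zeta>0$ there is a finite linear combination $P$ of the $D_\alpha$ such that*
$$\big|[\kappa\star f](I)-Pf(I)\big|\le\zeta\qquad\text{for all }f\in\mathcal A_N.$$

*Proof:* Let $B$ be the Banach space of bounded real functions on the set $\mathcal A_N$, with the supremum norm. For $v\in\Omega$, let $F_\alpha(v)\in B$ be the function $f\mapsto D_\alpha f(v)$. Thus $F(v):=F_0(v)$ is evaluation at $v$. Let $V$ be the closed span of the $F_\alpha(I)$. We must show that $\int\kappa(v)F(v)\,dv$, which is the function $f\mapsto[\kappa\star f](I)$, lies in $V$.

Since $\|F_\alpha(v)\|\le N^{|\alpha|+1}$, the series $\sum_\alpha t^\alpha F_\alpha(v)$ converges absolutely in $B$ on the cube $\max_i|t^i|<1/N$. Its value at $f$ is $f(v\exp[t^iL_i])$, because both are analytic on the cube and have the Taylor series (2). So for small $t$,
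$$F(v\exp[t^iL_i])=\sum_\alpha t^\alpha F_\alpha(v).$$
Hence $F:\Omega\to B$ is analytic, the integral exists in $B$, and $F$ takes values in $V$ near $I$.

Let $\ell$ be any continuous linear functional on $B$ that vanishes on $V$. The analytic function $\ell\circ F$ vanishes near $I$, so it vanishes on $\Omega$. Therefore $\ell\big(\int\kappa F\,dv\big)=\int\kappa\,(\ell\circ F)\,dv=0$. By the Hahn–Banach theorem, $\int\kappa F\,dv\in V$. $\square$

This completes the proof of Theorem 1.

### 3.1 Arbitrary inputs

The approximant of Dehmamy et al. consists of L-conv layers acting on a normalized kernel $\delta_\eta$ concentrated near $I$. In that form, the theorem needs no regularity of the input.

Like them, we work with matrices here, so let $G$ be a closed subgroup of a general linear group. SI A.1 also treats other groups. After replacing each $v$ by $\mathrm{diag}(v,(v^{-1})^T)$, we may assume that $G$ is closed in $\mathbb R^{n\times n}$, and that $\|v^{-1}\|=\|v\|$ and $\|v^{-1}-I\|=\|v-I\|$ in the Frobenius norm. Take
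$$\delta_\eta(v)=c_\eta\, e^{-\|v-I\|^2/\eta^2},\qquad \int_G\delta_\eta\,dv=1. \tag{6}$$
Fix $1\le p<\infty$, and let $1/p+1/q=1$. The Gaussian has the same two properties on $G$ as on $\mathbb R^r$. They are checked in SI A.1.

**Lemma 3 (Gaussian smoothing).** *(i) If $\kappa\in L^p$, then $\delta_\eta\star\kappa\to\kappa$ in $L^p$ as $\eta\to0$. (ii) For fixed $\eta$ and all large $N$, the class $\mathcal A_N$ contains $\delta_\eta\star f$ for every scalar $f$ with $\|f\|_q\le1$.*

**Corollary 1 (Approximation in operator norm).** *Let $\kappa\in L^p(G,\mathbb R^{m'\times m})$ and $\zeta>0$. For every sufficiently small $\eta$ there is a multilayer L-conv $Q$ such that*
$$\sup_{g\in G}\big\|[\kappa\star f](g)-Q[\delta_\eta\star f](g)\big\|\le\zeta\|f\|_q\qquad\text{for all }f\in L^q(G,\mathbb R^m).$$

*Proof:* By Hölder's inequality we may truncate $\kappa$ and assume it has compact support. Let $\|f\|_q\le1$, so that $\|f_g\|_q\le 1$ for every $g$. By Lemma 3(ii) and (5), for large $N$ the function $Q_N[\delta_\eta\star f]$ is everywhere within $1/N$ of $\kappa\star(\delta_\eta\star f)$. The latter equals $(\delta_\eta\star\kappa)\star f$, by Fubini's theorem and $\delta_\eta(v^{-1})=\delta_\eta(v)$. The total error is thus at most $\|\kappa-\delta_\eta\star\kappa\|_p+1/N$. Take $\eta$ small, by Lemma 3(i), and then $N$ large. $\square$

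For $p=2$, the Riesz representation theorem and equivariance show that $f\mapsto Q[\delta_\eta\star f]$ is a G-conv whose kernel $\tilde\kappa$ satisfies $\int_G\|\kappa-\tilde\kappa\|^2dv\le m'\zeta^2$. This is the error measure used by Dehmamy et al. Their assumptions that $\kappa$ is $C^1$ and compactly supported are not needed.

**Nonlinear networks.** The case $p=1$ passes through activation functions.

**Corollary 2.** *Let $\Phi$ be a finite composition of G-convs with integrable kernels and continuous pointwise nonlinearities. For any $R,\zeta>0$, each G-conv can be replaced by a map $f\mapsto Q[\delta_\eta\star f]$ so that the new network $\tilde\Phi$ satisfies $\|\Phi[f]-\tilde\Phi[f]\|_\infty\le\zeta$ whenever $\|f\|_\infty\le R$.*

*Proof:* Corollary 1 approximates each linear layer in the operator norm on $L^\infty$. All hidden features therefore stay in a bounded range, on which the nonlinearities are uniformly continuous. The claim follows by induction on the depth. $\square$

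## 4 Discretized space: an exact identity

In the tensor notation of Dehmamy et al., $G\subseteq\mathrm{GL}_d(\mathbb R)$ and an input is an array $\mathbf f\in\mathbb R^{d\times m}$, lifted to $f(g)=(gx_0)^T\mathbf f$. The channels of these inputs form a finite-dimensional space of analytic functions. It is stable under $f\mapsto f_g$, which replaces $\mathbf f$ by $g^T\mathbf f$. On such a space there is no error at all.

**Corollary 3.** *Let $E$ be a finite-dimensional space of analytic functions that is stable under $f\mapsto f_g$, and let $\kappa$ be as in Theorem 1. Some multilayer L-conv $Q$ satisfies $Q[f]=\kappa\star f$ for all $f$ with channels in $E$.*

*Proof:* A basis of $E$ lies in some $\mathcal A_N$. Run the proof of Lemma 2 with this basis in place of $\mathcal A_N$. Now $B$ is finite-dimensional, so the span of the $F_\alpha(I)$ is already closed and we may take $\zeta=0$. Linearity, Lemma 1 and (4) finish the proof. $\square$

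## 5 Relation to the original argument

The original statement specifies neither the inputs nor the norm. The next two propositions explain the form of our results.

**Locality.** Theorem 1 fails for smooth inputs. Likewise, the Gaussian in Corollary 1 cannot be cut off to a small neighborhood of $I$, although Dehmamy et al. describe $\delta_\eta$ as supported on one.

**Proposition 1.** *Let $\kappa$ be continuous and nonzero. There is a smooth, compactly supported $f$ such that $[\kappa\star f](I)\ne0$, while $Q[f]$ vanishes on a fixed neighborhood of $I$ for every multilayer L-conv $Q$. The same holds for $Q[\delta\star f]$ if $\delta$ is an integrable scalar kernel whose support is compact and does not contain that of $\kappa$.*

*Proof:* Choose $u\ne I$ and $w\in\mathbb R^m$ with $\kappa(u)w\ne0$. In the second case choose $u$ outside the support of $\delta$. Let $f$ be $w$ times a nonnegative bump at $u$. If the bump is narrow enough, then $[\kappa\star f](I)\ne0$, while $f$ (respectively $\delta\star f$) vanishes near $I$. A differential operator preserves vanishing on an open set. $\square$

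**Products of layers.** To move a kernel along a one-parameter subgroup in $k$ equal steps, the original construction applies $(I+t^i\hat L_i/k)^k$, following Rao & Ruderman (1999). Even boundedness of these products forces analyticity (SI A.2).

**Proposition 2.** *Let $f$ be smooth, $U\subset G$ open and $\rho>0$. Suppose that $|(I+t^i\hat L_i/k)^kf(g)|\le M$ for all $k\ge1$, $\|t\|\le\rho$ and $g\in U$. Then $f$ is analytic on $U$.*

So Theorem 1 covers every input on which these products converge locally uniformly in $(t,g)$.

**Exact shifts.** One could instead allow a layer to perform an exact small shift $f(g)\mapsto f(g\exp[\epsilon^iL_i])$. For continuous inputs, the theorem then reduces to Riemann sums $\sum_kc_kf(gu_k)$ for (1), since each $u_k$ is a product of small exponentials. The difficulty arises only for the linearized layer (3), which is the definition of L-conv.

## 6 Conclusion and Discussions

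The approximation of G-conv by L-conv follows from two facts. Multilayer L-conv computes all polynomials in the generators, and an analytic map stays in the closed span of its Taylor coefficients at the identity. The proof of Theorem 1 needs no covering of the support, no approximation of the kernel and no factorization of group elements. Because the layers compute their polynomial exactly, no error has to be tracked through the network.

The argument establishes existence only, and gives no bound on depth or width. Finding how these must grow with $N$ and $\zeta$ in Lemma 2 is a natural next question.

# Supplementary Information

## A Remaining proofs

Nothing in this section is used for Theorem 1.

### A.1 Gaussian smoothing (Lemma 3)

**Integrability.** For $R\ge1$, cut the ball $\|v\|\le R$ in $\mathbb R^{n\times n}$ into $O(R^{2n^2})$ pieces of diameter at most $1/R$. If $u,v\in G$ lie in one piece, then
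$$\|u^{-1}v-I\|\le\|u^{-1}\|\,\|v-u\|\le1.$$
So each piece meets $G$ inside a left translate of the compact set $\{w\in G:\|w-I\|\le1\}$. The Haar measure of $\{v\in G:\|v\|\le R\}$ therefore grows at most polynomially. Hence $e^{-c\|v\|^2}$ is integrable for every $c>0$, and (6) is well defined.

**Proof of (i).** Fix $\rho>0$ and let $\eta\to0$. The integral of $e^{-\|v-I\|^2/\eta^2}$ over $\|v-I\|>\rho$ is $O(e^{-\rho^2/\eta^2})$. Its integral over $\|v-I\|\le\rho/2$ is at least a positive constant times $e^{-\rho^2/(4\eta^2)}$. So the mass of $\delta_\eta$ concentrates at $I$.

The function $\delta_\eta(g^{-1}u)$ is nonnegative, symmetric in $g$ and $u$, and has integral $1$ in each. Thus $\kappa\mapsto\delta_\eta\star\kappa$ preserves integrals and, by Jensen's inequality, is a contraction on $L^p$.

If $\kappa\ge0$ is continuous with compact support, then $\delta_\eta\star\kappa\to\kappa$ pointwise and boundedly. The integrals agree, so by Scheffé's lemma the convergence holds in $L^1$, and hence in $L^p$. Such functions span a dense subspace of $L^p$, which gives (i). $\square$

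**Proof of (ii).** Put $A=\exp[-t^iL_i]$. By left invariance,
$$[\delta_\eta\star f](v\exp[t^iL_i])=\int_G\delta_\eta(Au)f(vu)\,du. \tag{7}$$
The formula $\delta_\eta(Au)=c_\eta\exp\big(-\eta^{-2}\sum_{a,b}(Au-I)_{ab}^2\big)$ is holomorphic in $t\in\mathbb C^r$. Choose $\rho>0$ so that $\|A-I\|\le1/4$ on the polydisc $\max_i|t^i|\le\rho$. Using $\|x-y\|^2\ge\frac12\|x\|^2-\|y\|^2$, on that polydisc we have
$$\mathrm{Re}\sum_{a,b}(Au-I)_{ab}^2=\|(\mathrm{Re}\,A)u-I\|^2-\|(\mathrm{Im}\,A)u\|^2\ge\Big(\frac9{32}-\frac1{16}\Big)\|u\|^2-n.$$
Therefore $|\delta_\eta(Au)|\le H(u):=c_\eta e^{(n-\|u\|^2/5)/\eta^2}$, and $H\in L^p$.

If $\|f\|_q\le1$, the right side of (7) is thus holomorphic in the polydisc and bounded by $\|H\|_p$. So $\delta_\eta\star f$ is analytic, and Cauchy's inequalities give
$$|D_\alpha[\delta_\eta\star f](v)|\le\|H\|_p\,\rho^{-|\alpha|}\qquad\text{for all }v\in G.$$
Any $N\ge\max(\|H\|_p,1/\rho)$ works. $\square$

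**Groups that are not matrix groups.** Nelson (1959) proved that in any strongly continuous representation of a Lie group on a Banach space, the vectors with analytic orbit map are dense. This supplies a substitute for (6) on any connected Lie group.

Let $\kappa\in L^p$ have compact support. Choose a normalized continuous bump $b\ge0$ at $I$, so narrow that the kernel $\int\kappa(v)b(v^{-1}\,\cdot\,)\,dv$ of $f\mapsto\kappa\star(b\star f)$ is close to $\kappa$ in $L^p$. Nelson's theorem for left translation on $L^p(G)$ gives a $\delta$ arbitrarily close to $b$ whose orbit map is analytic. Replacing $b$ by $\delta$ changes that kernel by at most $\|\kappa\|_1\|\delta-b\|_p$. Inserting the power series of the orbit map into (7) and using Hölder's inequality gives (ii) for $\delta$. Hence Corollaries 1 and 2 hold with such a $\delta$ in place of $\delta_\eta$.

### A.2 Products of layers (Proposition 2)

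*Proof:* Fix $g\in U$ and $\|t\|=\rho$. The polynomial $s\mapsto(I+s\,t^i\hat L_i/k)^kf(g)$ has degree at most $k$ and is bounded by $M$ on $[-1,1]$. By Chebyshev's extremal theorem, its coefficient of $s^k$ has absolute value at most $2^{k-1}M$. That coefficient is $k^{-k}(t^i\hat L_i)^kf(g)$.

Put $P_k(g,t)=(t^i\hat L_i)^kf(g)/k!$, a homogeneous polynomial in $t$. Since $k^k\le e^kk!$,
$$|P_k(g,t)|\le M\,(2e\|t\|/\rho)^k\qquad(g\in U,\ t\in\mathbb R^r,\ k\ge1).$$
In the Taylor expansion of $s\mapsto f(g\exp[s\,t^iL_i])$, the $k$-th Lagrange remainder at $s=1$ is $P_k(g\exp[\theta t^iL_i],t)$ for some $\theta\in(0,1)$. For small $t$ it tends to $0$, so $f(g\exp[t^iL_i])=\sum_kP_k(g,t)$.

By polarization, the absolute values of the coefficients of $P_k(g,\cdot)$ sum to at most $(er)^k$ times its supremum on the unit ball. The series is therefore an absolutely convergent power series near $t=0$, and $f$ is analytic at $g$. $\square$
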